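# A short proof of asymptotic normality for the double bias corrected score in high-dimensional additive hazards regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang et al. (2022) showed that a studentized orthogonal score is asymptotically normal in the high-dimensional additive hazards model with mismeasured covariates. We give a short, self-contained proof of this theorem. The centered risk-set sum equals a sample mean minus its own Doob martingale, so Doob's inequality controls it uniformly in time. Three exact identities then reduce the corrected matrix, the corrected score and the variance estimator to averages of independent terms. No empirical process theory, conditioning on bounded covariates or sample restricted eigenvalue bound is needed. Outside a degenerate case, only one of the four original growth conditions is used.

**Keywords** Bias correction · Doob martingale · Error-in-variable · High dimensions · Neyman orthogonality · Survival analysis

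## 1 Introduction

Survival studies now often record more covariates than subjects, and many of these covariates are measured imprecisely. A valid confidence interval must then allow for censoring, for the bias due to measurement error and for the bias due to regularization. Treating the three together tends to produce long proofs.

For accurately measured covariates, Zhang and Zhang (2014) and van de Geer et al. (2014) removed the regularization bias by a one-step correction, and Ning and Liu (2017) developed a general theory of decorrelated scores. Fang et al. (2017), Yu et al. (2021) and Fan et al. (2026) treated the Cox model. For the additive hazards model, Lin and Lv (2013) analyzed penalized versions of the estimator of Lin and Ying (1994) by empirical process methods, conditionally on a bound for the covariates. Hou et al. (2019) studied an orthogonal score for a treatment effect with bounded covariates.

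For linear models with mismeasured covariates, Rosenbaum and Tsybakov (2010, 2013) introduced the matrix uncertainty selector and its compensated version, and Belloni et al. (2017) constructed confidence bands. Kulich and Lin (2000) corrected the additive hazards score in fixed dimension. Wang et al. (2022) combined a corrected score, a matrix uncertainty selector and Neyman orthogonalization. Their main result, Theorem 5, states that the resulting test statistic is asymptotically standard normal. Their proof, the only one we know, passes through four other theorems and ten supplementary lemmas.

This paper proves the same theorem for the same statistic, using none of those results. The simplification has two parts. First, the uniform control of the risk-set average comes from the identity

$$\frac1n\sum_{i=1}^n Y_i(t)\{W_i-\bar z(t)\}=\xi-E(\xi\mid\mathcal G_t),\qquad \xi=\frac1n\sum_{i=1}^n(W_i-EW),$$

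where $\mathcal G_t$ reveals the data of the subjects who have left the risk set. A supremum over time therefore costs no more than a single sample mean. Second, we absorb the measurement error into one residual process and compare observable quantities directly with their population values. The unobserved error-free Gram matrix, its restricted eigenvalues and the cross terms between covariates and errors never appear.

Several ingredients are borrowed. Conditional expectations given survival to time $t$ are central to Ritov and Wellner (1988) and Efron and Johnstone (1990); we use them for concentration. Lemma 3 is the deterministic argument of Rosenbaum and Tsybakov (2013). The decomposition (A.7) is the usual one for orthogonal scores and is also used by Wang et al. (2022). The expansion of the Breslow estimator goes back to Lin and Ying (1994).

Section 2 sets out the model and the initial estimator. Section 3 states the main theorem and compares its hypotheses with the original ones, and Sect. 4 contains some remarks. All proofs are in the Appendix.

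## 2 Additive Hazards Regression

A subject has a covariate vector $Z\in\mathbb R^p$, $p\ge2$. Given $Z$, the failure time $T$ is independent of the censoring time $C$ and has hazard

$$\lambda(t\mid Z)=\lambda_0(t)+Z^\top\beta_0 .$$

We observe $n$ independent copies of $X=\min(T,C)$, $\Delta=I(T\le C)$ and $W=Z+U$. As in Wang et al. (2022), $(T,C)$ is independent of $W$ given $Z$, and

$$E(U\mid X,\Delta,Z)=0,\qquad E(U^{\otimes2}\mid X,\Delta,Z)=V, \tag{2.1}$$

where $V$ is known and $a^{\otimes2}=aa^\top$. The dimension and the distributions may change with $n$.

Write $\mathbb P_n$ for the average over subjects, $|\cdot|_r$ for the $\ell_r$-norm and $|\cdot|_{\max}$ for the largest absolute entry of a matrix. Put $N(t)=I(X\le t,\Delta=1)$, $Y(t)=I(X\ge t)$ and

$$\bar N=\mathbb P_nN,\qquad \bar Y=\mathbb P_nY,\qquad \bar W=\mathbb P_n(YW)/\bar Y,\qquad \bar z(t)=E(Z\mid X\ge t),$$

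with $1/0=0$. By (2.1), $\bar z(t)=E(W\mid X\ge t)$ as well. Integrals without limits run over the fixed study period $[0,\tau]$.

The corrected estimating function is $G_n(\beta)=D_n\beta-b_n$, where

$$D_n=\mathbb P_n\int Y\{(W-\bar W)^{\otimes2}-V\}\,dt+\frac{\tau}{n}V,\qquad b_n=\mathbb P_n\int(W-\bar W)\,dN .$$

The population counterpart of $D_n$ is $B^*=E\int Y(Z-\bar z)^{\otimes2}dt$. For a closed parameter space $\mathcal B$, the initial estimator is any

$$\hat\beta\in\arg\min_{\beta\in\mathcal B}\{|\beta|_1:\ |G_n(\beta)|_\infty\le\eta|\beta|_1+\delta\}. \tag{2.2}$$

Let $\mathcal A_0$ be the support of $\beta_0$ and $s_0$ its size. The first three conditions of Wang et al. (2022) are the following.

**C1** $\Lambda_0(\tau)=\int\lambda_0\,dt$ is bounded, and $P(X\ge\tau)\ge\tau_0$ for a constant $\tau_0>0$.

**C2** The coordinates of $Z$ and $U$ are sub-Gaussian. We write $\kappa\ge1$ for a common bound on their norms $\|\xi\|_{\psi_2}=\inf\{a>0:E\exp(\xi^2/a^2)\le2\}$.

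**C3** For a constant $\zeta_0>0$, $v^\top B^*v\ge\zeta_0|v|_2^2$ whenever $|v_{\mathcal A_0^c}|_1\le3|v_{\mathcal A_0}|_1$.

We allow $\kappa$ to grow with $n$, although it may be regarded as a constant on first reading. The original rates involve a large number $L$ through

$$\ell=\max(L^2,|V|_{\max}),\qquad \rho=\ell\sqrt{\log p/n}.$$

Three further assumptions are implicit in the original treatment, as Sect. 3.2 explains, and they stand throughout. The quantities $\gamma_{0k}$ and $\sigma_k$ are defined in Sect. 3.1.

**I1** $\beta_0$ and $\gamma_{0k}$ lie in their parameter spaces and have bounded $\ell_1$-norms.

**I2** $L$ is sufficiently large: $L\ge L_0\kappa$ for a large enough constant $L_0\ge1$, and $(L/\kappa)^4\log p\to\infty$. The second requirement is automatic when $p\to\infty$.

**I3** $\sigma_k$ is bounded away from zero.

**Theorem 1** *Let $\eta\asymp\delta\asymp\rho\to0$. Under C1–C3, $|\hat\beta-\beta_0|_r=O_P(s_0^{1/r}\rho)$ for $r=1,2$.*

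## 3 Hypothesis Test and Confidence Interval

### 3.1 Inference for One Parameter

Consider $H_0:\beta_{0k}=\theta_0$. A subscript $-k$ deletes the $k$-th coordinate. The projection direction $\gamma_{0k}=(B^*_{-k,-k})^{-1}B^*_{-k,k}$ has support $\mathcal A_k$ of size $s_k$. It is estimated over a closed set $\mathcal T_k$ by any

$$\hat\gamma_k\in\arg\min_{\gamma\in\mathcal T_k}\{|\gamma|_1:\ |(D_n)_{-k,-k}\gamma-(D_n)_{-k,k}|_\infty\le\eta_k|\gamma|_1+\delta_k\}. \tag{3.1}$$

**C4** For a constant $\zeta_{0k}>0$, $v^\top B^*_{-k,-k}v\ge\zeta_{0k}|v|_2^2$ whenever $|v_{\mathcal A_k^c}|_1\le3|v_{\mathcal A_k}|_1$.

**Theorem 2** *Let $\eta_k\asymp\delta_k\asymp\rho\to0$. Under C1, C2 and C4, $|\hat\gamma_k-\gamma_{0k}|_r=O_P(s_k^{1/r}\rho)$ for $r=1,2$.*

Let $\varphi$ and $\hat\varphi$ have $k$-th coordinate $1$ and remaining coordinates $-\gamma_{0k}$ and $-\hat\gamma_k$, respectively. Let $\check\beta$ be $\hat\beta$ with its $k$-th coordinate replaced by $\theta_0$. The orthogonal score is

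$$G^{\mathrm o}_{nk}(\theta_0\mid\hat\beta_{-k})=\hat\varphi^\top G_n(\check\beta).$$

Define the counting process martingale $M$ and a residual process $R$, both starting at zero, by

$$dM=dN-Y(d\Lambda_0+Z^\top\beta_0\,dt),\qquad dR=dN-Y(d\Lambda_0+W^\top\beta_0\,dt).$$

With the Breslow estimator $d\hat\Lambda_0=d\bar N/\bar Y-\bar W^\top\hat\beta\,dt$, the influence function of Wang et al. (2022) and its estimate can be written as

$$g=-\int(W-\bar z)\,dR-V\beta_0\int Y\,dt,$$

$$\hat g_i=-\int(W_i-\bar W)\{dN_i-Y_i(d\hat\Lambda_0+W_i^\top\hat\beta\,dt)\}-V\hat\beta\int Y_i\,dt .$$

Put $\sigma_k^2=E(\varphi^\top g)^2$, $\hat\sigma_k^2=\mathbb P_n(\hat\varphi^\top\hat g)^2$ and $s=\max(s_0,s_k)$. The original growth conditions are:

**C5** $\log p=o(n^\alpha)$ for some $\alpha\in(0,1/2)$.

**C6** (i) $n^{\alpha-1/2}\ell\to0$; (ii) $s\sqrt n\,\rho^2\to0$; (iii) $s\ell^2\rho\to0$.

In the next three theorems, $\eta\asymp\delta\asymp\eta_k\asymp\delta_k\asymp\rho$.

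**Theorem 3** *Under $H_0$, C1–C5, C6-(i) and C6-(ii), $\sqrt n\,G^{\mathrm o}_{nk}(\theta_0\mid\hat\beta_{-k})/\sigma_k\xrightarrow{\mathcal D}N(0,1)$.*

**Theorem 4** *Let $s\ge1$. Under C1–C4 and C6-(ii), $\hat\sigma_k/\sigma_k\to1$ in probability, and $\hat\sigma_k^2=\sigma_k^2+O_P(s\kappa^4\rho)$.*

**Theorem 5** *Under $H_0$ and C1–C6,*

$$\sqrt n\,G^{\mathrm o}_{nk}(\theta_0\mid\hat\beta_{-k})/\hat\sigma_k\xrightarrow{\mathcal D}N(0,1).$$

*If $s\ge1$, conditions C5, C6-(i) and C6-(iii) can be omitted.*

The score is affine in $\theta_0$. Inverting the test gives the confidence interval (3.7) of Wang et al. (2022), which therefore has the nominal coverage asymptotically.

### 3.2 Comparison with the Original Statements

Our theorems are numbered as in Wang et al. (2022). For a nonzero target, the hypotheses of their Theorems 1 and 2 imply $\rho\to0$. The rate in their Theorem 4 is $s\ell^2\rho$, which is at least $s\kappa^4\rho$.

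Their proofs condition on the event that all coordinates of $Z$ and $U$ are bounded by $L$, whereas we do not require this event to be likely. For independent standard normal errors the event forces $L^2\gtrsim\log p$, so C6-(ii) demands at least $s\log^3p=o(\sqrt n)$. Here $L$ may be constant when $\kappa$ is bounded and $p\to\infty$, and then $s\log p=o(\sqrt n)$ suffices.

Assumptions I1–I3 enter their argument at the following points.

- The norms in I1 appear as $a_0$ and $a_k$ in their Appendix. They are absorbed into $O_P$ terms after their displays (A.8) and (A.9).
- I2 makes precise their choice of a sufficiently large $L$. It places the tuning parameters above the noise level, so that the true parameters are feasible with probability tending to one. Their proofs of Theorems 1 and 2 start from this feasibility.
- I3 is needed to deduce their Theorem 5 from an additive bound on $\hat\sigma_k^2-\sigma_k^2$. Conditions C1–C6 alone allow $\lambda_0=0$ and $\beta_0=0$, for which the statistic is $0/0$.

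The norm bounds in I1 cannot simply be deleted either. The next statement is not used in proving the theorems.

**Proposition 1** *There are models and convex parameter spaces that meet every hypothesis of Theorem 5 except the bound on $|\gamma_{0k}|_1$, and for which the statistic tends to $-\infty$ in probability.*

## 4 Discussion

The proof uses two filtrations. The usual one knows all covariates from the start and makes $M$ a martingale. The other hides a subject's covariates until the subject leaves the risk set, and it handles the supremum over time that would otherwise call for empirical process theory. Once that supremum is controlled, total variation bounds suffice for every remainder that must be small in all $p$ coordinates. A sharper estimate is needed for only three scalar integrals.

The second filtration relies on the covariates being constant in time, so it does not replace the arguments of Lin and Lv (2013) for time-dependent covariates. Like the original theorem, ours takes $V$ as known and does not cover tuning by cross-validation.

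## Appendix: Proof of Theorems

The letters $K$ and $c$ denote positive constants that may change between occurrences and do not depend on $n$, $p$, $\kappa$ or $L$. We take $n$ large, so that I2 gives $\kappa^2/\sqrt n\le\rho$. Besides Lyapunov's central limit theorem, we use four textbook facts.

**(F1)** $\|\cdot\|_{\psi_2}$ is a norm, and $E\exp\{u(\xi-E\xi)\}\le\exp(Ku^2\|\xi\|_{\psi_2}^2)$ for all real $u$ (Vershynin 2018, Sects. 2.5–2.6).

**(F2)** (Bernstein) If $E\{\xi^2\exp(|\xi|/b)\}\le v$, then

$$P(|\mathbb P_n\xi-E\xi|>x)\le2\exp\{-\tfrac n2\min(x^2/v,\,x/b)\}.$$

Indeed, Taylor's formula gives $E\exp\{u(\xi-E\xi)\}\le\exp(u^2v/2)$ for $|u|\le1/b$, and one takes $|u|=\min(x/v,1/b)$ in Chernoff's bound.

**(F3)** (Doob) A nonnegative left- or right-continuous submartingale $S_t$ with terminal value $S$ satisfies $P(\sup_tS_t>x)\le ES/x$ and $E\sup_tS_t^2\le4ES^2$.

**(F4)** Consider the filtration generated by all $(Z_i,U_i)$ and the failures and censorings up to time $t$. For predictable $f_i$ with $E\int f_i^2dN_i<\infty$, the process $\sum_i\int_0^tf_i\,dM_i$ is a mean-zero martingale whose variance at $\tau$ is $\sum_iE\int f_i^2dN_i$ (Fleming and Harrington 1991, Chap. 2). The $U_i$ may be included because $(T,C)$ is independent of $U$ given $Z$. The processes $\bar Y$, $\bar W$ and $\bar z$ are adapted and left-continuous, hence predictable.

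Put

$$e=\bar W-\bar z,\qquad \bar R=\mathbb P_nR,\qquad H=\int Y\{(W-\bar z)^{\otimes2}-V\}\,dt .$$

Since $dR=dM-YU^\top\beta_0\,dt$, (2.1) and (F4) give $Eg=0$ and $EH=B^*$.

The variables $w_0=\kappa+|W^\top\beta_0|$ and $w_j=\kappa+|W_j|$, $1\le j\le p$, have $\psi_2$-norm at most $K\kappa$. Here and below, $j$ and $l$ index coordinates and $i$ indexes subjects. As $|\bar z|_\infty\le K\kappa$ and $|V|_{\max}\le K\kappa^2$,

$$\int|dR|\le Kw_0,\qquad |g_j|\le Kw_0w_j,\qquad |H_{jl}|\le Kw_jw_l . \tag{A.1}$$

**Lemma 1** *Under C1 and C2, $P\{\sup_{t\le\tau}|\bar Y(t)e_j(t)|>2\kappa x\}\le2\exp(-cnx^2)$ for every $j$ and $x>0$.*

*Proof* Let $\mathcal G_{it}$ consist of the events determined by subject $i$ that either contain $\{X_i\ge t\}$ or are disjoint from it. This is a $\sigma$-field, and it increases with $t$. It has $\{X_i\ge t\}$ as an atom and carries full information about the subject off that atom. Let $\mathcal G_t$ be generated by $\mathcal G_{1t},\dots,\mathcal G_{nt}$. By independence,

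$$E(W_i\mid\mathcal G_t)=\{1-Y_i(t)\}W_i+Y_i(t)\bar z(t).$$

Hence, with $\xi=\mathbb P_nW_j-EW_j$,

$$\bar Y(t)e_j(t)=\mathbb P_n[Y(t)\{W_j-\bar z_j(t)\}]=\xi-E(\xi\mid\mathcal G_t).$$

Let $\xi_t$ be the left-continuous martingale $E(\xi\mid\mathcal G_t)$, with $\xi$ appended as its terminal value. For $u>0$, apply (F3) to $\exp(\pm u\xi_t)$ and then (F1):

$$P(\sup_t|\xi_t|>\kappa x)\le2\exp(-u\kappa x+K\kappa^2u^2/n).$$

Take $u=nx/(2K\kappa)$. ∎

**Lemma 2** *Assume C1, C2 and $\rho\to0$, and fix $\epsilon\in(0,1)$. If $L_0$ is large enough, then with probability tending to one $\bar Y(\tau)\ge\tau_0/2$, $\int|d\bar R|\le K\kappa$ and*

$$\kappa\sup_{t\le\tau}|e(t)|_\infty+|D_n-B^*|_{\max}+|G_n(\beta_0)|_\infty\le\epsilon\rho . \tag{A.2}$$

*Proof* Substitute $W-\bar W=(W-\bar z)-e$ in the definitions. The relation $\mathbb P_nY(W-\bar W)=0$, which also cancels the term in $d\Lambda_0$, gives

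$$D_n=\mathbb P_nH-\int\bar Ye^{\otimes2}\,dt+\frac\tau nV, \tag{A.3}$$

$$G_n(\beta_0)=\mathbb P_ng+\int e\,d\bar R+\frac\tau nV\beta_0 . \tag{A.4}$$

By (A.1) and $2w_jw_l\le w_j^2+w_l^2$, (F2) applies with $b=v=K$ to $Y(\tau)$, $w_0/\kappa$, $g_j/\kappa^2$ and $H_{jl}/\kappa^2$. Let $1/n\le x\le1$. By (F2), Lemma 1 and a union bound, outside an event of probability at most $Kp^2\exp(-cnx^2)$ we have

$$\bar Y(\tau)\ge\tau_0/2,\quad \mathbb P_nw_0\le K\kappa,\quad \sup_t|e|_\infty\le K\kappa x,\quad |\mathbb P_ng|_\infty+|\mathbb P_nH-B^*|_{\max}\le2\kappa^2x .$$

Then $\int|d\bar R|\le K\kappa$, and (A.3)–(A.4) bound the left side of (A.2) by $K\kappa^2x$. Choose $x=\epsilon\rho/(K\kappa^2)$, so that $nx^2\ge(\epsilon/K)^2(L/\kappa)^4\log p$. By I2 and $\rho\to0$, this $x$ eventually lies in $[1/n,1]$, and the exceptional probability tends to zero. ∎

Fix $\epsilon$ so that $\epsilon\rho$ is below all the tuning parameters under consideration, and call the event in Lemma 2 $\mathcal E$.

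**Lemma 3** *Let $\hat x$ minimize $|x|_1$ over those $x$ in a given set that satisfy $|\hat Ax-\hat a|_\infty\le\eta|x|_1+\delta$. Let $x_0$ be feasible, with support $S$. Suppose that $|\hat A-A|_{\max}\le\eta$, and that for some $\zeta>0$, $v^\top Av\ge\zeta|v|_2^2$ whenever $|v_{S^c}|_1\le|v_S|_1$. Then*

$$|\hat x-x_0|_r\le(4|S|)^{1/r}\omega/\zeta\quad(r=1,2),\qquad\text{where }\omega=4\eta|x_0|_1+2\delta .$$

*Proof* Put $v=\hat x-x_0$. From $|\hat x|_1\le|x_0|_1$ we get $|v|_1\le2|x_0|_1$ and $|v_{S^c}|_1\le|v_S|_1$. The latter implies $|v|_1\le2|S|^{1/2}|v|_2$. Both points are feasible, so $|Av|_\infty\le|\hat Av|_\infty+\eta|v|_1\le\omega$. Therefore

$$\zeta|v|_2^2\le v^\top Av\le\omega|v|_1\le2\omega|S|^{1/2}|v|_2,$$

which gives both bounds. ∎

**Lemma 4** *Assume C1 and C2. Let $f$ be a scalar predictable process with $\sup_t|f(t)|\le K$ with probability tending to one. Then $\sup_{t\le\tau}|\int_0^tf\,d\bar R|=O_P(\kappa/\sqrt n)$.*

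*Proof* Clipping $f$ at $\pm K$, we may assume that the bound always holds. Write $d\bar R=d\mathbb P_nM-\mathbb P_n(YU^\top\beta_0)\,dt$. By (F3), (F4) and $N(\tau)\le1$, the supremum arising from the first part has second moment at most $K/n$. The second part contributes at most $K\int|\mathbb P_n(YU^\top\beta_0)|\,dt$. This has mean at most $K\kappa/\sqrt n$, because $Y(t)U^\top\beta_0$ has mean zero and variance at most $K\kappa^2$ for each $t$. ∎

**Proof of Theorems 1 and 2** On $\mathcal E$, $\beta_0$ is feasible in (2.2). Since $(B^*\varphi)_{-k}=0$, we also have

$$|(D_n\varphi)_{-k}|_\infty\le\epsilon\rho\,(|\gamma_{0k}|_1+1),$$

so $\gamma_{0k}$ is feasible in (3.1). Apply Lemma 3 with $A=B^*$ and with $A=B^*_{-k,-k}$. On $\mathcal E$,

$$|\hat\beta-\beta_0|_r\le Ks_0^{1/r}\rho,\qquad |\hat\varphi-\varphi|_r=|\hat\gamma_k-\gamma_{0k}|_r\le Ks_k^{1/r}\rho . \tag{A.5}$$

This proves both theorems. ∎

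In the next two proofs we take $s\ge1$; the case $s=0$ is treated with Theorem 5. As $\sqrt n\rho\ge\kappa^2\ge1$, condition C6-(ii) implies $s\kappa^2\rho\to0$ and $\log p\le n\rho^2=o(\sqrt n)$. Together with (A.1) and I1, it also gives

$$E(\varphi^\top g)^4\le K\kappa^8\le Kn^2\rho^4=o(n). \tag{A.6}$$

Write $h=\hat\beta-\beta_0$, and note that $|\hat\varphi|_1\le|\varphi|_1\le K$ on $\mathcal E$.

**Proof of Theorem 3** Under $H_0$, the $k$-th coordinate of $\check\beta-\beta_0$ vanishes. As $D_n$ is symmetric,

$$\hat\varphi^\top G_n(\check\beta)=\varphi^\top G_n(\beta_0)+(\hat\varphi-\varphi)^\top G_n(\beta_0)+(D_n\hat\varphi)_{-k}^\top h_{-k}. \tag{A.7}$$

On $\mathcal E$, the constraint in (3.1) gives $|(D_n\hat\varphi)_{-k}|_\infty\le K\rho$. By (A.2) and (A.5), the last two terms of (A.7) are at most $Ks\rho^2$ in absolute value.

Expand the first term by (A.4). Lemma 4 with $f=\kappa\varphi^\top e/\rho$ gives $\int\varphi^\top e\,d\bar R=O_P(\rho/\sqrt n)$. Also $|\varphi^\top V\beta_0|/n\le K\kappa^2/n\le K\rho/\sqrt n$. Thus

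$$\sqrt n\,G^{\mathrm o}_{nk}(\theta_0\mid\hat\beta_{-k})=\sqrt n\,\mathbb P_n\varphi^\top g+O_P(s\sqrt n\rho^2+\rho).$$

The remainder is $o_P(1)$, and (A.6) with I3 is Lyapunov's condition for the leading term. ∎

**Proof of Theorem 4** Let $\|a\|_n=(\mathbb P_na^2)^{1/2}$. We compare $\hat\sigma_k=\|\hat\varphi^\top\hat g\|_n$ with $\|\varphi^\top g\|_n$ by the triangle inequality.

We first bound the empirical fourth moments. The variable $\xi=\min\{(w_j/\kappa)^4,n\}$ satisfies $\xi/\sqrt n\le(w_j/\kappa)^2$, so (F2) applies to it with $b=K\sqrt n$, $v=K$ and $x=1$. Moreover, $P\{(w_j/\kappa)^4>n\}\le2\exp(-c\sqrt n)$. Hence

$$\max_{0\le j\le p}\mathbb P_nw_j^4\le K\kappa^4 \tag{A.8}$$

outside an event of probability at most $Knp\exp(-c\sqrt n)\to0$. We work where both $\mathcal E$ and (A.8) hold.

The definition of $R$ gives $d\hat\Lambda_0=d\Lambda_0+d\bar R/\bar Y-\bar W^\top h\,dt$. Substituting this into $\hat g_i$ yields

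$$\hat g_i=g_i+\hat H_ih+\int e\,dR_i+Q_i, \tag{A.9}$$

where

$$\hat H_i=\int Y_i\{(W_i-\bar W)^{\otimes2}-V\}\,dt,\qquad Q_i=\int Y_i(W_i-\bar W)\frac{d\bar R}{\bar Y}.$$

Consequently,

$$\hat\varphi^\top\hat g-\varphi^\top g=(\hat\varphi-\varphi)^\top(g+Q)+\hat\varphi^\top\hat Hh+\int\hat\varphi^\top e\,dR+\varphi^\top Q . \tag{A.10}$$

On $\mathcal E$ we have $|\bar W|_\infty\le K\kappa$, so $|\hat H_{jl}|\le Kw_jw_l$ and $|Q_j|\le K\kappa w_j$. By (A.1), (A.8) and the Cauchy–Schwarz inequality, every entry of $g$, $Q$ and $\hat H$ has $\|\cdot\|_n$-norm at most $K\kappa^2$. By (A.5), the first two terms of (A.10) therefore have norm at most $Ks\kappa^2\rho$. The third has norm at most $K(\rho/\kappa)\|w_0\|_n\le K\rho$.

The fourth term is

$$\varphi^\top Q_i=\varphi^\top W_i\int_0^{X_i\wedge\tau}\frac{d\bar R}{\bar Y}-\kappa\int_0^{X_i\wedge\tau}\frac{\varphi^\top\bar W}{\kappa\bar Y}\,d\bar R .$$

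By Lemma 4, both integrals are $O_P(\kappa/\sqrt n)$ uniformly in $i$. Since $\|\varphi^\top W\|_n=O_P(\kappa)$, we get $\|\varphi^\top Q\|_n=O_P(\kappa^2/\sqrt n)=O_P(\rho)$.

Thus $\hat\sigma_k=\|\varphi^\top g\|_n+O_P(s\kappa^2\rho)$. By Chebyshev's inequality and (A.6),

$$\|\varphi^\top g\|_n^2-\sigma_k^2=O_P(\kappa^4/\sqrt n)=O_P(\kappa^2\rho).$$

With I3, this gives $\hat\sigma_k-\sigma_k=O_P(s\kappa^2\rho)=o_P(1)$. Both claims follow because $c\le\sigma_k\le K\kappa^2$. ∎

**Proof of Theorem 5** For $s\ge1$, the two preceding proofs used no growth condition other than C6-(ii), and Slutsky's lemma gives the result.

If $s=0$, then C5 and C6-(i) give $\rho\to0$. On $\mathcal E$ we have $h=0$ and $\hat\varphi=\varphi$, so the last two terms of (A.7) and the first two terms of (A.10) vanish. Since $w_0=\kappa$, the remaining terms are bounded as before without (A.8). Finally, $\beta_0=0$ gives $\int|dR|\le K$, so (A.6) is replaced by $E(\varphi^\top g)^4\le K\kappa^4\le Kn\rho^2=o(n)$. Lyapunov's theorem and Chebyshev's inequality now give Theorem 3 and $\hat\sigma_k/\sigma_k\to1$ in probability, and Slutsky's lemma applies again. ∎

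This completes the proof of the main theorem. It remains to verify the example of Sect. 3.2.

**Proof of Proposition 1** Let $m\asymp n^{2/5}$ be a multiple of $3$ and $p=k=m+1$. Take $U=0$, $C=\tau=1$, $\lambda_0=2$, $\theta_0=0$, $L=\log n$ and all tuning parameters equal to $\rho$. Let $Z_0,Z_1,\dots,Z_m$ be independent symmetric signs, and set

$$\gamma=m^{-1/2}(1,1,-2,\dots,1,1,-2)^\top,\qquad Z_k=Z_0+\sum_{j=1}^m\gamma_jZ_j,\qquad \beta_0=m^{-1}(1,\dots,1,0)^\top .$$

The hazard lies in $[1,3]$, $|\gamma|_2^2=2$, and $\kappa$ can be taken bounded. Given $X\ge t$, the signs remain independent and $Z_1,\dots,Z_m$ remain identically distributed. Hence

$$v^\top B^*v=b\,|v_{-k}+v_k\gamma|_2^2+b'v_k^2\qquad\text{for some }b,b'\in[c,1].$$

It follows that $\gamma_{0k}=\gamma$, $B^*\beta_0=b\beta_0$, $s=m$ and $\sigma_k^2=EN(1)\ge c$. Conditions C1–C6, I2 and I3 all hold.

Put $\beta'=(1-m\rho/2)\beta_0$ and $\gamma'=\gamma-(\rho\sqrt m/2)\operatorname{sign}(\gamma)$, and note that $m\rho\to0$. Let $\mathcal B$ be the segment from $\beta_0$ to $\beta'$, and $\mathcal T_k$ the segment from $\gamma$ to $\gamma'$. Lemma 2 does not involve $\gamma_{0k}$, and it applies for every $\epsilon$ because $L\to\infty$. The left sides of the constraints at $\beta'$ and $\gamma'$ are therefore at most $\{1/2+o_P(1)\}\rho$ and $\{1/2+o_P(1)\}\rho\sqrt m$. As $|\gamma'|_1\ge\sqrt m$, both points are feasible with probability tending to one, and then $\hat\beta=\beta'$ and $\hat\gamma_k=\gamma'$.

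Let $\varphi'=(-\gamma'^\top,1)^\top$, so that $E(\varphi'^\top Z)^2=1+m^2\rho^2/4\le K$. By (F4),

$$\varphi'^\top G_n(\beta_0)=-\mathbb P_n\int\varphi'^\top(Z-\bar W)\,dM$$

has mean zero and variance at most $3E(\varphi'^\top Z)^2/n$. Since $|Z_i^\top\beta'|\le1$, the integrator in $\hat g_i$ has bounded total variation when $\hat\beta=\beta'$ and $\bar Y(\tau)\ge\tau_0/2$. Then $|\varphi'^\top\hat g_i|\le K(|\varphi'^\top Z_i|+\mathbb P_n|\varphi'^\top Z|)$, so $\hat\sigma_k=O_P(1)$. The remaining part of the score is

$$\varphi'^\top D_n(\beta'-\beta_0)=-\{b/12+o_P(1)\}\,m^{3/2}\rho^2 .$$

Since $\sqrt n\,m^{3/2}\rho^2\to\infty$, the statistic tends to $-\infty$ in probability. ∎

## References

Belloni A, Chernozhukov V, Kaul A (2017) Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469

Efron B, Johnstone IM (1990) Fisher's information in terms of the hazard rate. Ann Stat 18(1):38–62

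Fan Y, Gao L, Li D, Lv J (2026) HSCI: Neyman-orthogonal causal inference under high-dimensional proportional hazards. arXiv:2606.14132

Fang EX, Ning Y, Liu H (2017) Testing and confidence intervals for high dimensional proportional hazards models. J Roy Stat Soc B 79(5):1415–1437

Fleming TR, Harrington DP (1991) Counting Processes and Survival Analysis. Wiley, New York

Hou J, Bradic J, Xu R (2019) Estimating treatment effect under additive hazards models with high-dimensional covariates. arXiv:1907.00287

Kulich M, Lin DY (2000) Additive hazards regression with covariate measurement error. J Am Stat Assoc 95(449):238–248

Lin DY, Ying Z (1994) Semiparametric analysis of the additive risk model. Biometrika 81(1):61–71

Lin W, Lv J (2013) High-dimensional sparse additive hazards regression. J Am Stat Assoc 108(501):247–264

Ning Y, Liu H (2017) A general theory of hypothesis tests and confidence regions for sparse high dimensional models. Ann Stat 45(1):158–195

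Ritov Y, Wellner JA (1988) Censoring, martingales, and the Cox model. Contemp Math 80:191–219

Rosenbaum M, Tsybakov AB (2010) Sparse recovery under matrix uncertainty. Ann Stat 38(5):2620–2651

Rosenbaum M, Tsybakov AB (2013) Improved matrix uncertainty selector. IMS Collections 9:276–290. arXiv:1112.4413

van de Geer S, Bühlmann P, Ritov Y, Dezeure R (2014) On asymptotically optimal confidence regions and tests for high-dimensional models. Ann Stat 42(3):1166–1202

Vershynin R (2018) High-Dimensional Probability. Cambridge University Press, Cambridge

Wang X, Huang J, Yin G, Huang J, Wu Y (2022) Double bias correction for high-dimensional sparse additive hazards regression with covariate measurement errors. Lifetime Data Anal. https://doi.org/10.1007/s10985-022-09568-2

Yu Y, Bradic J, Samworth RJ (2021) Confidence intervals for high-dimensional Cox models. Stat Sin 31:243–267

Zhang C-H, Zhang SS (2014) Confidence intervals for low dimensional parameters in high dimensional linear models. J Roy Stat Soc B 76(1):217–242
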